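# The Worst-Case Learning Time of Information Directed Reinforcement Learning under Layer-Independent Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

The EXACT-IDRL algorithm of Zanette and Sarkar minimizes squared regret per unit of information about the optimal policy. Its regret is polynomial when the transitions are known. We determine its worst case when they are unknown and the prior is independent across the $H$ layers of the MDP. Take two actions, $H^6$ states per layer and $\exp(-H/\log^2H)\le\varepsilon\le 1/2000$. The logarithm of the number of episodes needed to reach average Bayesian regret $\varepsilon$ is then $H^{2/3}+\sqrt{H\log(1/\varepsilon)}$, up to a factor $O(\log H)$. The optimal information ratio can be as large as $\exp(\Omega(H/\log^2H))$.

## 1. Introduction

An agent in an unknown Markov decision process (MDP) must decide how much reward to give up in order to learn. Posterior sampling decides by acting optimally for one MDP drawn from the posterior (Osband et al., 2013). In tabular MDPs its leading regret term is minimax optimal up to logarithms, with no assumption on the prior (Goo & Hong, 2026).

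Information-directed sampling (IDS) makes the price of learning explicit. It minimizes the ratio of squared regret to information about the optimal action (Russo & Van Roy, 2018). Zanette & Sarkar (2017) carried this rule to episodic MDPs under the name EXACT-IDRL, with the optimal policy as the learning target. They proved a polynomial $\sqrt T$ regret bound for known transitions.

Later guarantees for unknown transitions change the target or specialize the environment. Hao & Lattimore (2022) assume a prior that is independent across layers and prove polynomial regret for IDS that learns the whole MDP. Lu et al. (2023) keep the optimal policy as the target and analyze a variant of IDS in a particular environment.

On the negative side, Foster et al. (2022) relate the information ratio to a complexity measure for mixtures of models, which is exponential for tabular MDPs. The hard mixtures are combination locks in which a hidden variable couples different layers (Kwon et al., 2021; Liu et al., 2022). Independence across layers excludes them, so they do not say whether the original algorithm works in the setting of Hao and Lattimore.

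We show that it does not, and we find the rate at which it fails. For layer-independent priors we prove:

- a regret upper bound for EXACT-IDRL with any numbers of states and actions;
- a lower bound, with two actions and polynomially many states, whose learning time matches the upper bound up to a factor $O(\log H)$ in the exponent;
- that any uniform $\sqrt T$ bound for this class has a coefficient of at least $\exp(\Omega(H/\log^2H))$.

The lower bound borrows random relabeling from the lock constructions above. It also uses moment matching (Kwon et al., 2023) and the polynomial construction of $k$-wise independent variables (Joffe, 1974). To our knowledge, the two-track walk and the probability ladder of Section 4 are new.

## 2. Preliminaries

### 2.1. Notation

An MDP $M=(M_1,\dots,M_H)$ has $S$ states per layer, $A$ actions and a fixed initial state. The layer $M_h$ specifies the law of the reward and next state for every state and action at timestep $h$. The total reward collected from any state onward lies in $[0,1]$.

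A prior is *layer-independent* if $M_1,\dots,M_H$ are independent. The likelihood factorizes over layers, so every posterior is then layer-independent too.

A policy $\mu$ assigns an action to each pair $(h,s)$. Its value from $(h,s)$ is $V^M_{\mu,h}(s)$, and its value from the initial state is $V^M_\mu$. The optimal policy $\mu^*$ is computed by backward induction, with ties broken uniformly and independently at each $(h,s)$.

Logarithms are natural unless marked. For measures, $\|\cdot\|$ is the $\ell_1$ norm.

### 2.2. Bayesian Regret

Let $\mathcal F_t$ be the history before episode $t$, and $\mu_t$ the policy followed in that episode. With $M$ drawn from the prior, define

$$\Delta_t(\mu)=\mathbb E\big(V^M_{\mu^*}-V^M_\mu\mid\mathcal F_t\big),\qquad \mathrm{BayesRegret}(T)=\sum_{t=1}^T\mathbb E\,\Delta_t(\mu_t).$$

### 2.3. Information Gain and Information Ratio

The information gain $I_t(\mu)$ is the posterior mutual information between $\mu^*$ and one rollout of $\mu$. EXACT-IDRL draws $\mu_t$ from a distribution $\pi$ over policies that minimizes

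$$\Psi_t(\pi)=\frac{(\pi^T\Delta_t)^2}{\pi^TI_t},$$

where $0/0=0$ and $x/0=\infty$ for $x>0$. Our results hold for every choice of minimizer.

## 3. The Learning Time of EXACT-IDRL

### 3.1. Main Result

**Definition 1.** *The learning time $T_{S,A,H}(\varepsilon)$ is the least $T_0$ such that EXACT-IDRL has $\mathrm{BayesRegret}(T)\le\varepsilon T$ for all $T\ge T_0$ and all layer-independent priors.*

**Theorem 1.** *There are absolute constants $c_1,C_1>0$ such that the following holds for all sufficiently large $H$. Let $\exp(-H/\log^2H)\le\varepsilon\le1/2000$ and*

$$\Phi=H^{2/3}(\log H)^{1/3}+\sqrt{H\log(1/\varepsilon)}.$$

*Then*

$$\frac{c_1\Phi}{\log H}\le\log T_{H^6,2,H}(\varepsilon)\le C_1\Phi .$$

*Moreover, some layer-independent prior with $S=H^6$ and $A=2$ has $\min_\pi\Psi_1(\pi)\ge\exp(c_1H/\log^2H)$. Under that prior, for some $T$,*

$$\mathrm{BayesRegret}(T)\ge\exp(c_1H/\log^2H)\sqrt T .$$

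The last statement nearly meets a bound that holds for arbitrary priors. The value of a policy is linear in the $(SA)^H$ indicators of the state-action paths consistent with it. Linear problems of dimension $d$ with rewards in $[0,1]$ have information ratio at most $d/2$ (Russo & Van Roy, 2016). Here this gives $\exp(O(H\log H))$, so independence across layers saves only logarithmic factors in the exponent of the worst-case ratio.

Theorem 1 follows from the two propositions below. The proofs of all numbered statements are in the appendix.

### 3.2. Bayesian Regret Upper Bound

For $\varepsilon\in(0,1]$ and an integer $r\ge1$, set

$$\Gamma=A^{2\lceil H/r\rceil}\left(\frac{(4S)^r}{\varepsilon}\right)^{r+1}.$$

**Lemma 1.** *Under a layer-independent prior, $\min_\mu\Delta_t(\mu)\ge\varepsilon$ implies $\max_\mu I_t(\mu)\ge1/\Gamma$.*

**Proposition 1.** *Under a layer-independent prior, EXACT-IDRL satisfies*

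$$\mathrm{BayesRegret}(T)\le2\varepsilon T+\sqrt{\Gamma\,SH\log(A)\,T}.$$

The proof cuts the episode into at most $r$ segments. Either some action sequence in the current segment is informative, or part of the regret is inherited from a state at the start of the next segment. Following this alternative loses a factor $O(S)$ in regret per segment. It loses more in the probability of reaching the state, which produces the exponent $r^2$.

### 3.3. Bayesian Regret Lower Bound

**Proposition 2.** *There is an absolute constant $C_0$ with the following property. Let $n\ge C_0$ be a power of two, and let the integers $k,B$ satisfy*

$$3\le k\le\frac{n}{20\log_2n},\qquad 1\le B\le k.$$

*Suppose $A=2$, $S\ge C_0n^6$ and $H\ge C_0(Bn+n^2/k)\log n$. Then there is a layer-independent prior under which EXACT-IDRL has*

$$\mathrm{BayesRegret}(T)\ge\frac{n^{B-k}}{1280}\,T\qquad\text{for all }T\le2^{n/5}/16.$$

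*In the first episode, every policy has regret at least $n^{B-k}/1280$ and information gain at most $6\cdot2^{-2n/5}$.*

Up to logarithms, a *tail* of length $n^2/k$ hides a reward that is present with probability about $n^{-k}$. A *ladder* of $B$ blocks, each of length $n$, then raises the probability of a hidden reward by a factor $n$ per block. Constant regret needs $B=k$. The total length $kn+n^2/k$ is smallest at $k=\sqrt n$, which gives $n\approx H^{2/3}$.

## 4. The Hard Prior

The construction faces three obstacles:

1. Independent layers cannot agree on a secret, such as the good state of a lock.
2. Optimal actions tend to lead to larger rewards, and a rollout detects this correlation.
3. The last decisions have no later decisions that could mask it.

We address them as follows:

1. The agent walks on a cycle, and each layer rotates the cycle by its own random offset.
2. Each correlation is cancelled by a rarer scenario, in which the optimal policy accepts a smaller reward to gain a bonus in the next block.
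3. The last reward lies behind a tail that an uninformed agent almost never crosses.

Throughout, $n,k,B$ are as in Proposition 2, $n$ is sufficiently large, and $Q=64n^2$.

### 4.1. Blocks

A block with integer parameter $K\le n$ is a walk on $\mathcal X=\mathbb Z_{8KQ}\times\mathbb Z_2$. A point $(p,c)$ lies on *track* $c$. The tracks have periods $w_0=8KQ$ and $w_1=8K$. The *colour* of the point is $\phi=+1$ if $p\bmod w_c<w_c/2$, and $\phi=-1$ otherwise.

The walk has $L=K(2+\log_2Q)$ steps, numbered backward from $L$ to $1$. The sizes $d_1,\dots,d_L$ consist of $K$ copies of each entry of the list $1,1,2,4,\dots,Q$, in that order. The starting point $x_L$ is uniform. Choosing direction $\xi_j\in\{\pm1\}$ at step $j$ leads to

$$x_{j-1}=x_j+(\xi_jd_j,0).$$

This describes *mode* $m=1$. In mode $m=0$, the first step, numbered $L$, has size zero.

Suppose the endpoint $x_0$ pays $W(c,\phi)$. Define the *slopes* and *signs*

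$$\theta_c=W(c,+1)-W(c,-1),\qquad\beta_c=\operatorname{sign}\theta_c\in\{-1,0,1\}.$$

Let $J_j$ be the optimal direction at $x_j$, with ties decided by a fair coin. The *mark* $\sigma_j=\xi_jJ_j$ records whether the walker agreed with it. We write $U$ for the uniform law on any collection of marks.

**Lemma 2.**

*(i) Averaged over $x_L$, the optimal value is $v$ in mode 1 and $v-e$ in mode 0, where*

$$v=\tfrac12\sum_c\max_\phi W(c,\phi),\qquad e=\frac{|\theta_0|}{8K}.$$

*(ii) If the directions are independent fair signs, the joint law of the marks, the track and the final colour is*

$$\tfrac14\big(U+\beta_c\,\phi\,F^m_c\big)(\sigma).\tag{1}$$

*The signed measures $F^m_c$ do not depend on $W$, and $\|F^m_c\|\le1$. There is a signed measure $F$ such that*

$$\|F^m_c-Q^cF\|\le\delta(K):=n^32^{-K}\qquad\text{for all }c,m\in\{0,1\}.\tag{2}$$

Thus the two tracks produce almost the same signal, except that it is $Q$ times stronger on track 1. The mode changes the optimal value by $e$ but barely affects the signal.

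### 4.2. The Chain

Blocks $1,\dots,B$ form the ladder and have $K=n$. Blocks $B+1,\dots,B+n$ form the tail and have $K=\lceil3n/k\rceil\le n$.

A *lane* $\ell$ is a known path to layer $H$, on which actions have no effect. It ends with a Bernoulli reward $R$ of mean $1/2+u_\ell$. The chain has no other rewards, and we measure its values relative to $1/2$.

At the initial state, the action ENTER leads with equal probabilities to a *side lane* or to block 1 in mode 1. Each block $b$ ends in a *junction*, which acts on the final track and colour $(c,\phi)$.

- **Ladder junction.** The walker continues to block $b+1$ with probability $1/4$, in mode $\mathbb 1\{c=1,\phi=+1\}$. It enters lane $(b,1)$ with probability $(2+\phi)/8$ and lane $(b,2)$ with probability $(2+(-1)^c\phi)/8$. Otherwise it enters lane $(b,3)$, for which always $u_{b,3}=0$.
- **Tail junction.** The walker continues with probability $\kappa(c,\phi)$, in mode $\mathbb 1\{\phi=+1\}$, and otherwise enters lane $(b,c)$. Here
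$$\kappa(0,+1)=1,\quad\kappa(0,-1)=0,\quad\kappa(1,+1)=1-1/Q,\quad\kappa(1,-1)=1.$$

After the last block, continuing in mode $m$ means entering lane $(\mathrm{end},m)$.

Let $v_b,e_b$ be the quantities of Lemma 2 for block $b$, with $v_{B+n+1}=u_{\mathrm{end},1}$ and $e_{B+n+1}=u_{\mathrm{end},1}-u_{\mathrm{end},0}$. The junction rules give

$$\begin{aligned}
\text{ladder:}\quad&\theta_{b,0}=\tfrac14(u_{b,1}+u_{b,2}),&&\theta_{b,1}=\tfrac14(u_{b,1}-u_{b,2}+e_{b+1}),\\
\text{tail:}\quad&\theta_{b,0}=v_{b+1}-u_{b,0},&&\theta_{b,1}=e_{b+1}-(v_{b+1}-u_{b,1})/Q.
\end{aligned}\tag{3}$$

We always set $u_{\mathrm{side}}=-v_1$. The optimal expected reward after ENTER is then exactly $1/2$.

### 4.3. Independent Layers

The agent does not see $x_j$. Each block has independent uniform offsets $z_L,\dots,z_0\in\mathcal X$, drawn once as part of $M$. The agent sees a position $s_j\in\mathcal X$, which moves by

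$$s_{j-1}=s_j+(\xi_jd_j,0)+z_j .$$

The position $s_L$ is drawn uniformly afresh in every episode. The junction uses the track and colour of $s_0+z_0$. Hence $x_j=s_j+z_j+\dots+z_0$ performs the walk of Section 4.1.

Each step occupies one layer, which holds its offset. The junction of block $b$, with its offset $z_0$, shares a layer with the first step of block $b+1$. The state in that layer is a pair: the last position of block $b$ and the freshly drawn first position of block $b+1$. The mode is therefore applied within a single transition and is never displayed. The last junction has its own layer.

Every state $(h,s)$ in the blocks and lanes also has an independent fair *label* $\alpha(h,s)\in\{\pm1\}$. Action $a\in\{\pm1\}$ there produces direction $a\,\alpha(h,s)$.

The reward vector $u$ belongs to layer $H$ and is independent of the offsets and labels. No random parameter is used in two layers, so the prior is layer-independent. It needs $O(n^6)$ states per layer and $O((Bn+n^2/k)\log n)$ layers. For larger $S$ or $H$, add unused states or lengthen the lanes.

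### 4.4. The Rewards

Put $\gamma=1/(128n)$, so that $\gamma Q=n/2$. There are $B+1$ *scenarios*.

- In scenario $j\le B$, set $u_{j,1}=u_{j,2}=1/2$.
- In scenario $j=B+1$, set $u_{\mathrm{end},1}=1/2$.
- In every scenario $j\ge2$, also set $u_{j-1,1}=-\gamma$ and $u_{j-1,2}=\gamma$.

All other entries, except $u_{\mathrm{side}}$, are zero. Write $\beta_b=(\beta_{b,0},\beta_{b,1})$ for the signs of block $b$.

**Lemma 3.**

*(i) In scenario $j\le B$, $\beta_j=(1,0)$. In scenario $B+1$, every tail block has signs $(1,1)$. In every scenario $j\ge2$, $\beta_{j-1}=(0,1)$. All remaining signs are zero.*

*(ii) Every array of signs is produced by some reward vector with $\max_\ell|u_\ell|\le2^{-n}$.*

We call the vectors in (ii) *decoys*. Each scenario is placed in a family whose other members are decoys.

- For $j\le B$, the family has four members. Their signs arise by multiplying $\beta_{j-1}$ and $\beta_j$ by $\pm1$ in all ways. When $j=1$, the first multiplication does nothing.
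- For $j=B+1$, the family has $2n^k$ members. Index the tail blocks by the field $\mathbb F_n$, and fix a nonzero linear map $\mathrm{tr}:\mathbb F_n\to\mathbb F_2$. A member is specified by a sign, which multiplies $\beta_B$, and a polynomial $f$ over $\mathbb F_n$ of degree less than $k$. Its tail block $i$ has signs $(\chi_i,\chi_i)$, where $\chi_i=(-1)^{\mathrm{tr}f(i)}$.

The scenario itself is the member with all multipliers $+1$ and, in the last family, $f=0$. By interpolation, any $k$ of the $\chi_i$ are independent fair signs when $f$ is uniform.

Every member of family $j$ receives weight $n^{1-j}$, and the prior of $u$ is proportional to these weights. The total weight is at most $8+2n^{k-B}$. The probabilities $p_j$ of the scenarios therefore satisfy

$$p_1\ge n^{B-k}/10,\qquad p_{j+1}=p_j/n.\tag{4}$$

### 4.5. The Distraction

Because the labels are fair, every policy that plays ENTER moves in independent fair directions under the prior. All such policies have the same expected reward, which we write as $1/2-\Delta_0$.

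In scenario 1, block 1 has optimal value $5/16$ and value $1/4$ under fair directions. The block is entered with probability $1/2$, and every other reward vector contributes a nonnegative shortfall. Hence

$$\frac{n^{B-k}}{320}\le\frac{p_1}{32}\le\Delta_0\le\frac12.\tag{5}$$

Put $\iota=2^{-n/5}$ and $\bar r=(1-\Delta_0)/2$. Since $n^{-k}\ge2^{-n/20}$, we have $\iota<\Delta_0/4$.

The second action at the initial state, STAY, leads by a known path to a two-armed bandit in layer $H$. Arm $a\in\{\pm1\}$ pays a Bernoulli reward of mean $\bar r+a\psi\iota$, where $\psi$ is an independent fair sign. Since $\bar r+\iota<1/2$, ENTER is optimal in every MDP in the support of the prior.

### 4.6. Information Gain

For a sign array $\beta$, let $Z_\beta$ be the joint law of all the marks and the final lane, after ENTER and under fair directions. Blocks that are not visited receive independent fair marks.

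**Lemma 4.** *Under the prior, every policy that plays ENTER has information gain $I(\sigma;\ell,R)$, computed under the law*

$$P(\sigma,\ell,R)=\mathbb E_u\Big[Z_{\beta(u)}(\sigma,\ell)\big(\tfrac12+(2R-1)u_\ell\big)\Big].\tag{6}$$

**Lemma 5.** *This information gain is at most $\iota^2$.*

STAY therefore has less expected regret than ENTER and more information about $\mu^*$. It keeps both advantages for order $1/\iota$ episodes, which yields Proposition 2.

**Remark on variants of the model.** Proposition 2 survives each of the following changes.

1. *Known rewards.* Replace the final Bernoulli draw by a transition to a state paying $0$ or $1$. This adds one layer and puts the prior in the setting of Hao & Lattimore (2022).
2. *Time-homogeneous dynamics, with $O(SH)$ states.* Make each pair $(h,s)$ a separate state. After the final reward $R$, add one step paying $1-R$ and then a state paying nothing. A state occupied too late has value $0$ under all policies, and one occupied too early has value $1$. The additional entries of $\mu^*$ are thus independent coins, and no regret or information gain changes.
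3. *No ties within blocks.* At each block state in layer $h$, choose one action uniformly and let it divert to a zero-reward lane with probability $\zeta^h$. The prior has finite support and all action values there are positive. For small $\zeta$ the optimal actions are therefore unique and reproduce the random tie-breaking. Regrets and information gains change by $o(1)$ as $\zeta\to0$, and the comparisons in the proof have slack.

## 5. Conclusion

Under layer-independent priors, the choice of learning target separates polynomial from stretched-exponential learning time. With two actions and $H^6$ states, EXACT-IDRL needs $\exp(H^{2/3+o(1)})$ episodes in the worst case to reach a small constant average regret. Posterior sampling needs polynomially many on the same priors.

Several questions remain. The bounds differ by a factor $\log H$ in the exponent, and we have not optimized the number of states. The hard prior correlates state-action pairs within a layer, so the lower bound does not cover independent Dirichlet priors. It also does not cover APPROXIMATE-IDRL, which considers only policies that are optimal for a sampled MDP and so never plays STAY.

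## Appendix

### Proof of Lemma 1

Work under the current posterior. Let $I^*=\max_\mu I_t(\mu)$ and $\tau=\lceil H/r\rceil$. Let $\bar M$ be the MDP with layers $\mathbb EM_h$. A rollout uses each layer once, so the averaged rollout law of a fixed policy equals its law in $\bar M$.

Let $\hat\mu$ be optimal in $\bar M$ from every state. Define

$$D_h(s)=V^M_{\mu^*,h}(s)-V^M_{\hat\mu,h}(s)\in[0,1],\qquad\bar D_h(s)=\mathbb ED_h(s).$$

Let $\rho_h(s)$ be the largest probability with which a policy reaches $(h,s)$ in $\bar M$.

*One segment.* Fix $(h,s)$ with $\rho=\rho_h(s)>0$ and $\bar D=\bar D_h(s)>0$. Let $\nu$ be the restriction of $\mu^*$ to layers $h,\dots,H$. Let $\tilde\mu$ follow $\nu$ for $\tau$ steps, or until the episode ends, and follow $\hat\mu$ afterward.

For a fixed action sequence $\mathbf a$ over these steps, consider playing $\mathbf a$ from $(h,s)$ and then following $\hat\mu$. Let $P_{\mathbf a}(\cdot\mid\nu)$ be the conditional law of this rollout, and $\bar P_{\mathbf a}$ its law in $\bar M$. Precede it by a policy that reaches $(h,s)$ with probability $\rho$. Reaching $(h,s)$ is independent of $\nu$ and of layers $h,\dots,H$. The chain rule gives

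$$\rho\;\mathbb E\,\mathrm{KL}\big(P_{\mathbf a}(\cdot\mid\nu)\,\|\,\bar P_{\mathbf a}\big)\le I^*.$$

Given $\nu$, the rollout law of $\tilde\mu$ is the sum over $\mathbf a$ of $P_{\mathbf a}(\cdot\mid\nu)$, restricted to rollouts along which $\nu$ prescribes $\mathbf a$. The same holds in $\bar M$ with $\bar P_{\mathbf a}$. By Pinsker's and Jensen's inequalities, the averaged rollout laws of $\tilde\mu$ in $M$ and in $\bar M$ are within total variation distance

$$\eta=A^\tau\sqrt{I^*/\rho}.$$

Since $\hat\mu$ is optimal in $\bar M$, it follows that $\mathbb EV^M_{\tilde\mu,h}(s)\le\mathbb EV^M_{\hat\mu,h}(s)+\eta$. Let $d(s')$ be the probability that $\mu^*$ moves from $(h,s)$ to $(h+\tau,s')$ in $M$. Then

$$\bar D\le\eta+\sum_{s'}\mathbb E\big[d(s')D_{h+\tau}(s')\big],$$

where the sum is empty if $h+\tau>H$.

Suppose $\eta\le\bar D/(4S)$. Then $h+\tau\le H$, and some term of the sum is at least $\bar D/(2S)$. Both of its factors lie in $[0,1]$, so each has mean at least $\bar D/(2S)$. Comparing with $\bar M$ once more gives

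$$\bar D_{h+\tau}(s')\ge\frac{\bar D}{2S},\qquad\rho_{h+\tau}(s')\ge\rho\big(\mathbb Ed(s')-\eta\big)\ge\frac{\rho\bar D}{4S}.$$

*Iteration.* Start at the initial state, where $\rho=1$ and $\bar D\ge\varepsilon$. Repeat the step above as long as $\eta\le\bar D/(4S)$. This can happen at most $r-1$ times.

Put $q=\varepsilon(4S)^{-r}$. Throughout the iteration $\bar D/(4S)\ge q$. When it stops, $\rho\ge q^{r-1}$ and $\eta>q$. Therefore $I^*=\rho\eta^2A^{-2\tau}\ge q^{r+1}A^{-2\tau}=1/\Gamma$. □

### Proof of Proposition 1

In a given episode, let $\Delta$ and $I$ be the regret and information gain of the chosen mixture, and let $\Delta_{\min}=\min_\mu\Delta_t(\mu)$.

We first show $\Delta\le2\Delta_{\min}$, a known property of IDS (Kirschner et al., 2021). If $\Delta_{\min}=0$, the optimal ratio is zero and $\Delta=0$. Otherwise Lemma 1 shows that the optimal ratio is finite, so $I>0$. Moving mass $p$ to a regret minimizer cannot improve the ratio, so

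$$\big((1-p)\Delta+p\Delta_{\min}\big)^2\ge(1-p)\Delta^2.$$

Differentiating at $p=0$ proves the claim.

If $\Delta_{\min}<\varepsilon$, we get $\Delta\le2\varepsilon$. If $\Delta_{\min}\ge\varepsilon$, Lemma 1 provides a policy with ratio at most $\Gamma$, so $\Delta\le\sqrt{\Gamma I}$. The expected information gains sum to at most the entropy of $\mu^*$, which is at most $SH\log A$. The Cauchy–Schwarz inequality completes the proof. □

### Proof of Lemma 2

Fix a track $c$. If $\theta_c=0$, all steps are tied and the marks are independent of the endpoint. Translation by $w_c/2$ exchanges the colours. It therefore suffices to treat $\theta_c>0$. We lift the track to $\mathbb Z$ and write $\Sigma_j=d_1+\dots+d_j$.

*(i)* Let $\mathcal R_j$ be the set of points from which the last $j$ steps can reach colour $+1$. The optimal value is $W(c,+1)$ on $\mathcal R_j$ and $W(c,-1)$ elsewhere.

The set $\mathcal R_0$ consists of intervals of $w_c/2\ge4K$ points. Since $d_j\le\max(1,\Sigma_{j-1})$, induction shows that $\mathcal R_j$ is obtained by extending each interval by $\Sigma_j$ at both ends. The one exception is mode 0, where $\mathcal R_L=\mathcal R_{L-1}$.

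We have $\Sigma_L=2KQ$. On track 0, $\mathcal R_L$ is everything in mode 1, while $\mathcal R_{L-1}$ misses a fraction $2Q/w_0=1/(4K)$. On track 1, $\mathcal R_{L-1}$ is already everything. Averaging over the tracks proves (i).

*(ii)* Each $\xi_j$ is fair and independent of $J_j$ and of the earlier marks, so the marks have law $U$. The final colour is also fair. Let $U+F^m_c$ be the law of the marks given colour $+1$. Their law given colour $-1$ is then $U-F^m_c$. Both are nonnegative, so $\|F^m_c\|\le1$. This proves (1).

Now condition on colour $+1$. The endpoint $x_0$ is uniform on the positive points and independent of the directions. Every move taken is optimal. Step $j$ is tied exactly when the alternative destination $x_{j-1}-2\xi_jd_j$ lies in $\mathcal R_{j-1}$. A step of size zero is always tied. Given the path, tied steps have independent fair marks, and the others have mark $+1$.

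Let $[a,a']$ be the positive interval containing $x_0$. The distances from $x_{j-1}$ to the two ends of $[a-\Sigma_{j-1},a'+\Sigma_{j-1}]$ are

$$(x_0-a)+\sum_{i<j}(1-\xi_i)d_i\qquad\text{and}\qquad(a'-x_0)+\sum_{i<j}(1+\xi_i)d_i.$$

For $j>K$, each of $d_{j-K},\dots,d_{j-1}$ is at least $d_j/2$. If the corresponding directions include at least two of each sign, both distances are at least $2d_j$ and step $j$ is tied. So all steps $j>K$ are tied, except with probability at most $2L(K+1)2^{-K}$.

Let $U+\tilde F_c$ be the law obtained by replacing the marks of steps $j>K$ with fresh fair signs. It does not depend on the mode, and

$$\|F^m_c-\tilde F_c\|\le4L(K+1)2^{-K}\le\delta(K).$$

For $j\le K$, the alternative destination is within $j+1$ of $x_0$. The other positive intervals are at distance more than $4K$ and have been extended by only $j-1$. Hence step $j$ is tied exactly when the alternative lies in $[a-j+1,a'+j-1]$.

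This always holds unless $x_0\in\{a,a+1,a'-1,a'\}$. For each of these four endpoints, the law of the first $K$ marks is the same on both tracks. The tracks have equally many positive points, and track 1 has $Q$ times as many positive intervals. Thus $\tilde F_1=Q\tilde F_0$, and (2) holds with $F=\tilde F_0$. □

### Proof of Lemma 3

*(i)* In scenario $j\le B$, all values beyond block $j$ vanish. Equation (3) gives $\theta_j=(1/4,0)$, so $e_j=1/(32n)$.

In scenario $B+1$, we show by backward induction over the tail that $e_b\ge v_b/(8n)>0$. This holds at $b=B+n+1$. If it holds at $b+1$, both slopes in (3) are positive, because $Q>8n$. Lemma 2 then gives

$$v_b=\Big(1-\frac1{2Q}\Big)v_{b+1},\qquad e_b\ge\frac{v_{b+1}}{8n}\ge\frac{v_b}{8n}.$$

In particular $v_{B+1}\ge\frac12\big(1-\frac n{2Q}\big)\ge\frac14$, so $e_{B+1}\ge1/(32n)$.

Thus $e_j>2\gamma$ in every scenario $j$. For $j\ge2$, block $j-1$ has slopes $0$ and $(e_j-2\gamma)/4>0$. It follows that $e_{j-1}=0$, and by (3) all earlier slopes vanish.

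*(ii)* Set both end rewards to zero, and temporarily allow arbitrary real rewards. Given the later rewards, (3) is an invertible affine map from the two free rewards of block $b$ to its slopes. Working backward, we can make every slope equal to its prescribed sign. Multiplying all rewards by a small positive constant preserves the signs and gives the required bound. □

### Proof of Lemma 4

Let $J(h,s)$ be the optimal direction at a state of the blocks or lanes, with fair tie-breaking. It does not depend on the labels. The restriction of $\mu^*$ to these states is $\nu=\alpha J$. Hence $\nu$ is uniform and independent of the offsets, $u$ and $J$ jointly.

The rest of $\mu^*$ consists of the constant ENTER, the sign $\psi$ and independent tie coins. It is independent of $\nu$ and the rollout jointly, so it does not affect the information gain.

For a sign sequence $\sigma$ indexed by layers, consider taking direction $\sigma_hJ(h,s_h)$ at each layer. Let $P_\sigma(y)$ be the prior probability of the resulting sequence $y$ of states and rewards. Action $a$ has direction $a\,\nu(h,s)J(h,s)$, so a policy $\mu$ that plays ENTER satisfies

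$$\Pr(y\mid\nu)=P_{\sigma(\nu,y)}(y),\qquad\sigma_h(\nu,y)=\mu(h,s_h)\,\nu(h,s_h).$$

For fixed $y$, the sequence $\sigma(\nu,y)$ is uniform. The information gain therefore equals

$$\sum_y\mathbb E_\sigma\left[P_\sigma(y)\log\frac{P_\sigma(y)}{\mathbb E_{\sigma'}P_{\sigma'}(y)}\right].$$

This is $I(\sigma;y)$ in the experiment with uniform $\sigma$, in which the directions are independent fair signs.

It remains to remove the visible positions. For any values of the offsets, the fresh draw of $s_L$ makes $x_L$ uniform. By backward induction, the set of optimal directions depends only on $u$ and the hidden positions, exactly as in Sections 4.1 and 4.2.

Within a block, the sums $\Theta_j=z_j+\dots+z_0$ are independent and uniform. So are $x_L,s_L,\Theta_{L-1},\dots,\Theta_0$, and only $x_L$ among them affects the hidden walk. Since $s_j=x_j-\Theta_j$, the visible positions are independent and uniform given the hidden walks, the marks, the lane and the reward.

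Once the walker exits to a lane, including at the exit layer itself, its direction has no effect. The corresponding signs are independent fair coins. Thus $I(\sigma;y)=I(\sigma;\ell,R)$ under (6). □

### Proof of Lemma 5

Let $Z_0$ correspond to the zero sign array, and define $P^0$ by putting $Z_0$ in place of $Z_{\beta(u)}$ in (6). Under $P^0$, the marks are uniform and independent of $(\ell,R)$.

There are at most $n^3$ marks, and they are uniform under $P$. The density of $P$ with respect to the product of its marginals on $\sigma$ and $(\ell,R)$ is therefore at most $2^{n^3}$. On $[0,2^{n^3}]$ we have $x\log x-x+1\le n^3|x-1|$. With the triangle inequality, this gives

$$I(\sigma;\ell,R)\le2n^3\|P-P^0\|\le2n^3\big(\|X\|+2\|Y\|\big),\tag{7}$$

where

$$X=\mathbb E_u\big[Z_{\beta(u)}-Z_0\big],\qquad Y(\sigma,\ell)=\mathbb E_u\big[u_\ell\,(Z_{\beta(u)}-Z_0)(\sigma,\ell)\big].$$

Let $Z^m_b$ be the law of the lane and of the marks from block $b$ onward, when block $b$ is entered in mode $m$. Let $\mathrm{Exit}_\ell$ be the law with lane $\ell$ and fair remaining marks. Write $P_b$ and $m_b$ for the junction's probabilities and outgoing mode. By (1),

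$$Z^m_b=\sum_{c,\phi}\tfrac14\big(U+\beta_{b,c}\phi F^m_c\big)\otimes\Big[\sum_\ell P_b(\ell\mid c,\phi)\,\mathrm{Exit}_\ell+P_b(\text{continue}\mid c,\phi)\,Z^{m_b(c,\phi)}_{b+1}\Big].\tag{8}$$

Also $Z^m_{B+n+1}=\mathrm{Exit}_{(\mathrm{end},m)}$ and $Z_\beta=\frac12\mathrm{Exit}_{\mathrm{side}}+\frac12Z^1_1$. These formulas are affine in each pair $\beta_b$, and they make sense for complex signs.

*Bound on $X$.* For $j\le B$, the average of $Z_\beta$ over family $j$ is exactly $Z_0$, by this affine dependence. In family $B+1$, averaging over the multiplier of $\beta_B$ sets all ladder signs to zero. Hence

$$\|X\|\le\max_m\big\|\mathbb E_\chi Z^m_{B+1}(\chi)-Z^m_{B+1}(0)\big\|.$$

Put $\Lambda=2^{n/k}$ and $\delta=\delta(\lceil3n/k\rceil)$. Since $\Lambda\ge n^{20}$, we have $\delta\le n^3\Lambda^{-3}\le\Lambda^{-2}/48$.

Fix $\chi$, and replace it by $\lambda\chi$ with $\lambda$ complex and $|\lambda|=\Lambda$. In tail block $b$, write $N^m_{c,\phi}=\frac14(U+\lambda\chi_b\phi F^m_c)$. By Lemma 2,

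$$\sum_{c,\phi}\|N^m_{c,\phi}\|\le2\Lambda,\qquad\sum_{c,\phi}\|N^1_{c,\phi}-N^0_{c,\phi}\|\le2\Lambda\delta.$$

On continuing, the signals of the two tracks nearly cancel:

$$\Big\|\sum_{c,\phi}\kappa(c,\phi)N^m_{c,\phi}\Big\|=\Big\|\frac{3-1/Q}{4}U+\frac{\lambda\chi_b}{4}\Big(F^m_0-\frac{F^m_1}{Q}\Big)\Big\|\le\frac34+\frac{\Lambda\delta}2\le\frac78.$$

Let $a_b=\max_m\|Z^m_b\|$ and $g_b=\|Z^1_b-Z^0_b\|$. In (8), write $Z^{m_b}_{b+1}=Z^0_{b+1}+m_b(Z^1_{b+1}-Z^0_{b+1})$ to bound $a_b$, and subtract the two modes to bound $g_b$. We obtain

$$a_b\le2\Lambda+\tfrac78a_{b+1}+2\Lambda g_{b+1},\qquad g_b\le2\Lambda\delta\max(1,a_{b+1}).$$

The terminal values are $a=1$ and $g=2$. Induction gives $a_b\le48\Lambda$ and $g_b\le2$ throughout the tail.

By Cauchy's integral formula, the coefficient of $\lambda^d$ in $Z^m_{B+1}(\lambda\chi)$ has norm at most $48\Lambda^{1-d}$. It is a linear combination of products of $d$ distinct $\chi_i$, so its mean vanishes for $1\le d\le k$. Setting $\lambda=1$ yields

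$$\|X\|\le\sum_{d>k}48\Lambda^{1-d}\le96\Lambda^{-k}=96\cdot2^{-n}.\tag{9}$$

*Bound on $Y$.* The decoys contribute at most $2\cdot2^{-n}$. On the side lane, $Z_\beta=Z_0$. Under fair directions each tail block is crossed with probability at most $3/4$, so the end lanes contribute at most $(3/4)^n$.

The only other nonzero rewards of the scenarios are on ladder lanes $(b,1)$ and $(b,2)$, and these come from scenarios $b$ and $b+1$. Let $G^m\ge0$ be the law of the earlier marks, restricted to the event that block $b$ is entered in mode $m$. Ladder junctions continue with a constant probability, so $G^0+G^1=q_bU$, where $q_b=\frac124^{1-b}$. By (1), the restriction of $Z_\beta$ to lane $(b,1)$ or $(b,2)$ is

$$\sum_mG^m\otimes\Big(\frac U4+\frac{\beta_{b,0}F^m_0\pm\beta_{b,1}F^m_1}{16}\Big)\otimes U,$$

with the plus sign for lane $(b,1)$. By (2), the restriction of $Z_\beta-Z_0$ is within $q_b\delta(n)/8$ of

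$$\frac{q_b}{16}\big(\beta_{b,0}\pm Q\beta_{b,1}\big)\;U\otimes F\otimes U.$$

Scenario $b$ has signs $(1,0)$ and rewards $(1/2,1/2)$ here. Scenario $b+1$ has signs $(0,1)$ and rewards $(-\gamma,\gamma)$. On each of the two lanes, the main terms therefore add up to a multiple of

$$\frac{p_b}2-p_{b+1}\gamma Q,$$

which is zero by (4). The errors sum to at most $\delta(n)$ over all ladder lanes. Thus

$$\|Y\|\le2\cdot2^{-n}+(3/4)^n+n^32^{-n}.\tag{10}$$

Combining (7), (9) and (10) gives $I(\sigma;\ell,R)\le6n^3(3/4)^n$ for large $n$. Since $\log_2(4/3)>2/5$, this is at most $2^{-2n/5}=\iota^2$. □

### Proof of Proposition 2

We show by induction that EXACT-IDRL plays STAY in every episode $t\le1/(16\iota)$.

Suppose it has done so before episode $t$. Then only the posterior of $\psi$ has changed. Every ENTER policy still has regret $\Delta_0$ and, by Lemmas 4 and 5, information gain at most $\iota^2$.

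We have $\bar r\in[1/4,1/2]$ and $\iota\le1/8$. Each bandit observation therefore changes the log-odds of $\psi$ by at most $16\iota$. The log-odds are at most $1$ in absolute value, so

$$\mathrm{Var}(\psi\mid\mathcal F_t)\ge1-\tanh^2(1/2)\ge3/4.$$

By Pinsker's inequality, every STAY policy has information gain at least $2\iota^2\,\mathrm{Var}(\psi\mid\mathcal F_t)\ge\frac32\iota^2$. Its regret lies within $\iota$ of $\Delta_0/2$, and so strictly between $\Delta_0/4$ and $3\Delta_0/4$.

Moving any mass from ENTER policies to a STAY policy thus lowers the regret and raises the information gain. No minimizer of $\Psi_t$ puts mass on ENTER, which completes the induction.

By (5), each of these episodes costs at least $\Delta_0/4\ge n^{B-k}/1280$. In the first episode, bounding relative entropy by the $\chi^2$ divergence shows that STAY has information gain at most $\iota^2/(\bar r(1-\bar r))\le6\iota^2$. □

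### Proof of Theorem 1

Write $\mathcal L=\log(1/\varepsilon)$.

*Upper bound.* Apply Proposition 1 with $\varepsilon/4$ in place of $\varepsilon$. It gives $T_{S,A,H}(\varepsilon)\le\lceil4\Gamma SH\log(A)/\varepsilon^2\rceil$. For $S=H^6$ and $A=2$, the logarithm of this bound is

$$O\big(H/r+r\mathcal L+r^2\log H\big).$$

Taking $r=\big\lceil\min\{(H/\log H)^{1/3},(H/\mathcal L)^{1/2}\}\big\rceil$ makes it $O(\Phi)$.

*Lower bound.* Let $c'>0$ be a sufficiently small absolute constant. We apply Proposition 2 twice. In both cases $n\le c'H$, so $H^6$ states suffice.

First, let $n$ be the largest power of two not exceeding $c'(H/\log H)^{2/3}$, and take $B=k=\lceil\sqrt n\rceil$. The horizon condition holds. The average regret is at least $1/1280>\varepsilon$ at $T=\lfloor2^{n/5}/16\rfloor$. Hence

$$\log T_{H^6,2,H}(\varepsilon)=\Omega\big((H/\log H)^{2/3}\big).$$

This already proves the lower bound when $\mathcal L\le H^{1/3}$.

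Second, suppose $H^{1/3}<\mathcal L\le H/\log^2H$. Let $n$ be the largest power of two not exceeding $c'\sqrt{H\mathcal L}/\log H$, and take

$$B=1,\qquad k=\Big\lfloor\frac{c'\mathcal L}{100\log H}\Big\rfloor.$$

Then $k\ge3$ and $n/k\ge50\log H\ge20\log_2n$. Also $n\le n^2/k\le200c'H/\log H$, so the horizon condition holds. At $T=\lfloor2^{n/5}/16\rfloor$, the average regret is at least $n^{1-k}/1280\ge n^{-k}>\varepsilon$. Hence

$$\log T_{H^6,2,H}(\varepsilon)=\Omega\big(\sqrt{H\mathcal L}/\log H\big).$$

The two bounds together give $\Omega(\Phi/\log H)$.

*Information ratio.* Use the second construction with $\mathcal L=H/\log^2H$, so that $n=\Theta(H/\log^2H)$. In the first episode, every policy has regret at least $n^{-k}\ge2^{-n/20}$ and information gain at most $6\cdot2^{-2n/5}$. Every mixture therefore has ratio at least $2^{3n/10}/6$. At $T=\lfloor2^{n/5}/16\rfloor$,

$$\mathrm{BayesRegret}(T)\ge2^{-n/20}T\ge\tfrac15\,2^{n/20}\sqrt T.\qquad\square$$
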